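# Optimal Rates of Strong Convergence for Fixed Point and Variational Inequality Problems under Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract :** Halpern and viscosity methods converge in norm to a prescribed solution, in the simplest case the solution $p$ nearest to a given point $u$. We determine how fast any method, deterministic or randomized, can approach $p$ in an infinite-dimensional Hilbert space when an error bound holds. For nonexpansive mappings that reduce the distance to their fixed point set by a factor $q<1$, the best worst-case error after $n$ evaluations is exactly $\|u-p\|\,(1+n\frac{1-q}{1+q})^{-1/2}$. Under a linear error bound with constant $\kappa>1/2$, the best asymptotic constant in front of $\|u-p\|/\sqrt n$ is $\sqrt{2\kappa-1}$. For every concave error bound function $\omega$ with $\omega(t)\ge 8t$, we find the optimal order for fixed point problems, for common solutions of a general system and a variational inequality, and for smooth convex minimization. With suitable harmonic parameters, the relaxed extragradient method of Siriyan and Kangtunyakarn attains the first two of these orders.

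**Keywords :** nonexpansive mappings; variational inequalities; error bounds; rate of convergence; oracle complexity.

**2020 Mathematics Subject Classification :** 47H09; 47J25; 49J40; 90C60.

## 1 Introduction

In what follows, $H$ is a separable infinite-dimensional real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$. A mapping $T:H\to H$ is *nonexpansive* if it is $1$-Lipschitz, and $Fix(T)$ is its set of fixed points. A mapping $D:H\to H$ is *$d$-inverse strongly monotone*, where $d>0$, if
$$\langle Dx-Dy,x-y\rangle\ge d\|Dx-Dy\|^2\qquad (x,y\in H).$$
We write $VI(C,D)$ for the set of $x\in C$ with $\langle Dx,y-x\rangle\ge0$ for all $y\in C$. A bounded linear operator $\bar A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle \bar Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$.

Let $D,D_1,D_2$ be $d,d_1,d_2$-inverse strongly monotone. For $0<\lambda<2d$ and $0<\lambda_1,\lambda_2<2\min\{d_1,d_2\}$, put
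$$G=P_C(I-\lambda_1D_1)P_C(I-\lambda_2D_2),\qquad S=P_C(I-\lambda D).\tag{1.1}$$
Then $Fix(S)=VI(C,D)$. In 2008, Ceng, Wang and Yao [1] identified $Fix(G)$ with the solutions of their general system of variational inequalities. In 2018, Siriyan and Kangtunyakarn [2] combined these mappings with the method of Marino and Xu [3] in the scheme
$$y_n=\alpha_n\gamma f(x_n)+(I-\alpha_n\bar A)Gx_n,\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nSy_n.\tag{1.2}$$
We take the operators to be defined on all of $H$, because $y_n$ may leave $C$.

**Theorem 1.1.** [2] *Suppose that $\Im=Fix(G)\cap VI(C,D)\neq\emptyset$, that $f$ is an $\ell$-contraction, and that $\bar A$ is strongly positive with coefficient $\bar\gamma>2\gamma\ell>0$. Let $\alpha_n\in[0,1]$ tend to $0$ with $\sum\alpha_n=\infty$, let $\beta_n$ stay in a compact subset of $(0,1)$, and let both sequences have bounded variation. Then (1.2), started in $C$, converges in norm to the point $x^*=P_\Im(I-\bar A+\gamma f)x^*$.*

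When $\bar A=I$ and $\gamma f\equiv u$, the limit is the solution nearest to $u$, as in the method of Halpern [4] and Wittmann [5]. For that method the optimal decay of the *residual* is known.

**Theorem 1.2.** [6, 7] *Let $T$ be nonexpansive with $\operatorname{dist}(u,Fix(T))\le\Delta$, and let*
$$z_0=u,\qquad z_{k+1}=\tfrac1{k+2}u+\tfrac{k+1}{k+2}Tz_k.\tag{1.3}$$
*Then $\|z_n-Tz_n\|\le2\Delta/(n+1)$. No deterministic method with $n$ evaluations of $T$ has a smaller worst-case residual.*

The purpose of these schemes, however, is to approach one particular solution, and Theorem 1.2 does not estimate that error. The numerical example of [2] shows geometric convergence of $x_n$. In that example $S$ is constant, so there is only one solution to choose. This suggests a question: if a solution can be found quickly, can the prescribed solution also be found quickly?

We answer this question with matching upper and lower bounds. Write $p=P_{Fix(T)}u$ and let $\|u-p\|\le\Delta$.

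* If $T$ is nonexpansive and reduces the distance to $Fix(T)$ by a factor $q<1$, its Picard iterates converge geometrically. The optimal worst-case error for $p$ is nevertheless exactly $\Delta(1+n\frac{1-q}{1+q})^{-1/2}$ (Theorem 3.1). For each method, one mapping gives the lower bound for all $n$.
* Under the bound $\operatorname{dist}(x,Fix(T))\le\kappa\|x-Tx\|$ with $\kappa>1/2$, the best asymptotic constant in front of $\Delta/\sqrt n$ is $\sqrt{2\kappa-1}$ (Theorem 3.2).
* For each concave error bound function $\omega$ with $\omega(t)\ge8t$, the scheme (1.2) with suitable harmonic $\alpha_n$ has the optimal order, without using $\omega$. We also find the optimal order for gradients of smooth convex functions (Theorems 3.3 and 3.4).

The lower bounds cover adaptive and randomized methods with unlimited memory. They are dimension-free statements and do not describe the limit $n\to\infty$ in a fixed finite dimension.

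The closest earlier results are upper bounds. Barros, Guigues, Behling and Santos [8] obtained norm rates for Halpern iterations under Hölder error bounds, with order $n^{-1/2}$ in the linear case. Pang [9] studied the corresponding rate for a Haugazeau-type method. Accelerated penalty methods under Hölder error bounds appear in [10]. The upper bounds in Theorems 3.3 and 3.4 use the same kind of reasoning, together with the residual argument of Sabach and Shtern [11].

Our main contribution consists of the lower bounds and the sharp constants. We use the resisting oracle and the max-type constraints of Nemirovski and Yudin [12], the robust chain idea of [13], and local smoothing as in [14]. The new ingredient is a *nonexpansive* mapping that satisfies a global error bound and still discloses only one constraint per evaluation. It is built from one pass of a sorting algorithm.

## 2 Preliminaries

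A *method* learns about a problem through an oracle, such as $z\mapsto Tz$. For $k=0,1,\dots$, it chooses a query $z_k$ and an estimate $\hat z_k$ as measurable functions of the first $k$ answers and a random seed. It is *deterministic* if it ignores the seed. It may know $u$ and all parameters of the problem class.

A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge8t$. The number $8$ is chosen for convenience. Some such restriction is needed, since the reflection $2P_C-I$ has the error bound $t/2$ and reveals $P_Cu$ in one evaluation. Concavity gives
$$\min\{1,s\}\,\omega(t)\le\omega(st)\le\max\{1,s\}\,\omega(t)\qquad(s,t\ge0).\tag{2.1}$$
Let $\zeta_n$ be the positive solution of
$$\zeta_n^2=\omega(\zeta_n/\sqrt n).\tag{2.2}$$
With $t_n=\zeta_n/\sqrt n$, this reads $\omega(t_n)/t_n^2=n$. Hence $t_n$ exists, is unique and decreases. It follows that $\sqrt n\,\zeta_n=\omega(t_n)/t_n$ is nondecreasing and at least $8$. The same is true of $n\omega(1/n)$.

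If $Z$ is closed and convex and $w$ is normal to $Z$ at $p\in Z$, then $\langle w,P_Zx-p\rangle\le0$. Therefore
$$\langle w,x-p\rangle\le\|w\|\operatorname{dist}(x,Z)\qquad(x\in H).\tag{2.3}$$

**Lemma 2.1.** [15] *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-t_n)s_n+t_nc_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $c_n\to0$. Then $s_n\to0$.*

The next statement is a form of Chung's lemma [16].

**Lemma 2.2.** *Let $n_0\ge\theta>1$ and $L\geq 0$, and let $n\delta_n$ be positive and nondecreasing. Suppose that $s_n\ge0$ and $s_{n+1}\le(1-\theta/n)s_n+L\delta_n/n$ for $n\ge n_0$. Then*
$$\frac{s_n}{\delta_n}\le\max\Big\{\frac{s_{n_0}}{\delta_{n_0}},\frac L{\theta-1}\Big\}\quad(n\ge n_0),\qquad\limsup_{n\to\infty}\frac{s_n}{\delta_n}\le\frac L{\theta-1}.$$

*Proof.* Since $\delta_n/\delta_{n+1}\le n/(n-1)$, the numbers $v_n=s_n/\delta_n-L/(\theta-1)$ satisfy $v_{n+1}\le(1-\frac{\theta-1}{n-1})v_n$. Both claims follow. □

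**Lemma 2.3.** [17, 18] *Let $\Phi$ be convex, with an $L$-Lipschitz gradient and a minimizer $z$. Started at $x$, Nesterov's accelerated method uses $k$ gradients to produce $x'$ with $\Phi(x')-\Phi(z)\le2L\|x-z\|^2/k^2$.*

We need the following version of the resisting oracle argument.

**Lemma 2.4.** *Let $E_0\subset E_1\subset\cdots$ be finite-dimensional subspaces with dense union in a Hilbert space $E$, and let $\dim E_{k+1}\le\dim E_k+1$. Write $P_k=P_{E_k}$. Let $r_k>0$, and let $V:E\to E$ be continuous with*
$$\|v-P_kv\|\le r_k\ \Longrightarrow\ V(v)=V(P_{k+1}v)\in E_{k+1}.\tag{2.4}$$
*For every method and every $\varepsilon>0$, there is a linear isometry $J:E\to H$ such that, with the oracle $JVJ^*$,*
$$\|(I-P_k)J^*\hat z_k\|\le r_k\quad\text{for all }k\tag{2.5}$$
*with probability at least $1-\varepsilon$. The same holds when the oracle returns the values of several mappings satisfying (2.4). For deterministic methods one may take $r_k=0$ and $\varepsilon=0$.*

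*Proof.* Put $\eta_j=2^{-j}\min_{k<j}r_k$, so that $\sum_{j>k}\eta_j^2\le r_k^2$. Let $b_j$ be a unit vector in $E_j\cap E_{j-1}^\perp$. Indices with $E_j=E_{j-1}$ require no choice below. Define $J$ on $E_0$ as any linear isometry. We extend it while constructing an auxiliary run of the method.

Suppose that $J$ is defined on $E_k$ and that $k$ auxiliary answers are defined. They determine the random vectors $z_i,\hat z_i$ for $i\le k$. Along an orthonormal sequence in $J(E_k)^\perp$, the inner products with these vectors tend to zero for every seed. Hence some member $h$ of the sequence satisfies
$$\Pr\Big(\max_{i\le k}\max\{|\langle z_i,h\rangle|,|\langle\hat z_i,h\rangle|\}>\eta_{k+1}\Big)\le2^{-k-1}\varepsilon .$$
Set $Jb_{k+1}=h$, and answer $z_k$ by $JP_{k+1}V(P_{k+1}J^*z_k)$. This answer involves only $J|_{E_{k+1}}$.

The resulting isometry does not depend on the seed. Outside the union of the exceptional events, both $(I-P_k)J^*z_k$ and $(I-P_k)J^*\hat z_k$ have norm at most $r_k$ for every $k$. By (2.4), all auxiliary answers are then the true answers, which proves (2.5). Several mappings are handled with the same choices. For a deterministic method, choose $h$ exactly orthogonal to all $z_i,\hat z_i$ with $i\le k$. □

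We apply this lemma with $V(v)=(I-U)(\bar u+v)$, where $U:E\to E$ and $\bar u\in E$. Put
$$\pi x=\bar u+J^*x,\qquad\widetilde U=I-JVJ^*.$$
The mapping $\widetilde U$ is the direct sum of a translated copy of $U$ on $J(E)$ and the identity on $J(E)^\perp$. It is therefore nonexpansive, or firmly nonexpansive, whenever $U$ is. Moreover, $\pi\widetilde U=U\pi$ and $\|x-\widetilde Ux\|=\|\pi x-U\pi x\|$. For a closed convex $Z\subset E$, the point of $\pi^{-1}Z$ nearest to $0$ is $p=J(P_Z\bar u-\bar u)$, and
$$\operatorname{dist}(x,\pi^{-1}Z)=\operatorname{dist}(\pi x,Z),\qquad\|x-p\|\ge\|\pi x-P_Z\bar u\|.\tag{2.6}$$
Thus error bounds and lower estimates pass from $E$ to $H$.

We now define the hard mappings. Let $Y$ be $\mathbb R^M$ or $\ell_2$, with unit vectors $e_j$. For $(c,\xi)\in\mathbb R\times Y$, put
$$m_0=c,\qquad m_j=\min\{m_{j-1},\xi_j\},\qquad\xi_j'=\max\{m_{j-1},\xi_j\},\tag{2.7}$$
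and let $\Sigma(c,\xi)=(\inf_jm_j,\xi')$. This mapping compares its first coordinate with each of the others in turn and keeps the smaller value.

Fix $-1<q<1$ and let $K=(1+q)/(1-q)$. Give $E=\mathbb R\times Y$ the norm $\|(\rho,\xi)\|^2=K\rho^2+\|\xi\|^2$. For $x=(\rho,\xi)$ put
$$m=\min\{\rho,\inf_j\xi_j\},\qquad c=\rho+q(\rho-m),\qquad\rho'=m+q(\rho-m).$$
Define $T_qx=(\rho',\xi')$, with $\xi'$ given by (2.7) for this $c$. In particular, $T_0=\Sigma$. Finally, let
$$g_j=(1/K,-e_j),\qquad F=\{(\rho,\xi):\rho\le\xi_j\text{ for all }j\},$$
and note that $\langle x,g_j\rangle=\rho-\xi_j$.

**Lemma 2.5.** *The following statements hold.*

(i) *$T_q$ is nonexpansive on $E$ and $Fix(T_q)=F$.*

(ii) *$(m,\xi)\in F$ and $\|x-(m,\xi)\|=\sqrt K(\rho-m)\le\frac{K+1}2\|x-T_qx\|$.*

(iii) *If $q\ge0$, then $\operatorname{dist}(T_qx,F)\le q\operatorname{dist}(x,F)$.*

(iv) *If $\xi_j\ge\xi_{k+1}$ for all $j>k$, then $x-T_qx$ is a linear combination of $g_1,\dots,g_{k+1}$. Its coefficients depend only on $\langle x,g_1\rangle,\dots,\langle x,g_{k+1}\rangle$.*

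*Proof.* (i) The mapping $(s,t)\mapsto(\min\{s,t\},\max\{s,t\})$ equals $2P-I$, where $P$ is the projection onto $\{s\le t\}$. It is nonexpansive and fixes $0$. The same is therefore true of $(c,\xi_1,\dots,\xi_N)\mapsto(m_N,\xi_1',\dots,\xi_N')$. Letting $N\to\infty$ if $Y=\ell_2$, we see that $\Sigma$ is well defined and nonexpansive for the standard norm.

If $m=\rho$, then $c=\rho$. Otherwise $c>m=\inf_j\xi_j$. In both cases $\Sigma(c,\xi)=(m,\xi')$. Denote differences between two inputs by a dot. Since $(\rho',c)$ is linear in $(\rho,m)$, expansion gives
$$K\dot\rho^{\,2}-K(\dot\rho')^2=(1+q)(\dot\rho-\dot m)\big(2\dot\rho-(1-q)(\dot\rho-\dot m)\big)=\dot c^{\,2}-\dot m^2.$$
Nonexpansiveness of $\Sigma$ gives $\|\dot\xi'\|^2-\|\dot\xi\|^2\le\dot c^{\,2}-\dot m^2$. Hence $T_q$ is nonexpansive. Also, $\rho'=\rho$ holds exactly when $x\in F$, and in that case $\xi'=\xi$.

(ii) We have $\|x-T_qx\|\ge\sqrt K(\rho-\rho')=\sqrt K(1-q)(\rho-m)$ and $1/(1-q)=(K+1)/2$.

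(iii) Since $\xi_j'\ge\xi_j\ge m$,
$$\langle T_qx,g_j\rangle\le\rho'-\xi_j=q(\rho-\xi_j)+(1-q)(m-\xi_j)\le q\langle x,g_j\rangle .$$
Therefore $T_qx+q(P_Fx-x)\in F$.

(iv) We have $\xi_j'-\xi_j=m_{j-1}-m_j\ge0$, and these numbers sum to $c-m=K(\rho-\rho')$. Thus
$$x-T_qx=\sum_j(m_{j-1}-m_j)g_j.$$
Under the hypothesis, the coefficients with $j>k+1$ vanish. The others are functions of $\rho,\xi_1,\dots,\xi_{k+1}$ that do not change when a common constant is added to these variables. □

For $\sigma\ge0$ we shall use
$$u_\sigma=\big(K^{-1/2},(-\sigma2^{-j})_j\big),\qquad r_k=\sigma2^{-k-3}.\tag{2.8}$$
Comparing the coordinates with $-3r_k$ shows that
$$|\xi_j+\sigma2^{-j}|\le r_k\ \text{ for all }j>k\quad\Longrightarrow\quad\xi_j\ge\xi_{k+1}\ge-\sigma\ \text{ for all }j>k.\tag{2.9}$$

## 3 Main Results

**Theorem 3.1.** *Let $0\le q<1$, $K=(1+q)/(1-q)$, $u\in H$ and $\Delta>0$. Consider the nonexpansive mappings $T:H\to H$ with $\operatorname{dist}(u,Fix(T))\le\Delta$ and*
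$$\operatorname{dist}(Tx,Fix(T))\le q\operatorname{dist}(x,Fix(T))\qquad(x\in H).$$
*Write $p=P_{Fix(T)}u$.*

(i) *Let $W_k=1+k(1-q)$, $z_0=u$ and*
$$z_{k+1}=\frac{W_kTz_k+(1-q)u}{W_{k+1}},\qquad\hat z_{k+1}=\frac{W_kTz_k+u}{W_k+1}.\tag{3.1}$$
*Then $\|\hat z_n-p\|\le\Delta\sqrt{K/(K+n)}$ for every $T$ in the class and every $n\ge1$.*

(ii) *For every deterministic method, there is one $T$ in the class such that*
$$\|\hat z_n-p\|\ge\Delta\sqrt{\frac K{K+n}}\qquad\text{for all }n.\tag{3.2}$$
*For every randomized method and $0<\varepsilon<1$, there is one $T$ in the class for which (3.2), with its right side multiplied by $1-\varepsilon$, holds with probability at least $1-\varepsilon$.*

*Proof.* **Step 1.** We prove (i). The distance to $Fix(T)$ is convex, so induction gives
$$W_k\operatorname{dist}(z_k,Fix(T))\le\Delta.$$
By (2.3), it follows that $W_k\langle u-p,Tz_k-p\rangle\le q\Delta^2$. For $t\ge0$ we obtain
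$$\|W_k(Tz_k-p)+t(u-p)\|^2\le W_k^2\|z_k-p\|^2+(2qt+t^2)\Delta^2.$$
Use this with $t=1-q$ for $k<n-1$, and with $t=1$ for $k=n-1$. The result is
$$(W_{n-1}+1)^2\|\hat z_n-p\|^2\le\big(2+2q+(n-1)(1-q^2)\big)\Delta^2=(1+q)(W_{n-1}+1)\Delta^2.$$
Since $W_{n-1}+1=(1-q)(K+n)$, this proves (i).

**Step 2.** We construct the instance for (ii). By translation, assume that $u=0$. Take $Y=\ell_2$ and $0\le\sigma<\sqrt K$. Every $(\rho,\xi)\in F$ has $\rho\le0$, because $\xi_j\to0$. Hence
$$\langle u_\sigma,(\rho,\xi)\rangle=\sqrt K\rho-\sigma\sum_j2^{-j}\xi_j\le(\sqrt K-\sigma)\rho\le0,$$
and so $P_Fu_\sigma=0$.

Let $E_k=\operatorname{span}\{g_1,\dots,g_k\}$. A vector orthogonal to all $g_j$ has equal coordinates and is therefore zero. Thus the union of the $E_k$ is dense.

Put $V(v)=(I-T_q)(u_\sigma+v)$. Vectors in $E_k$ have $\xi_j=0$ for $j>k$. If $\|v-P_kv\|\le r_k$, then (2.9) therefore applies to both $u_\sigma+v$ and $u_\sigma+P_{k+1}v$. These two points have the same inner products with $g_1,\dots,g_{k+1}$, so Lemma 2.5(iv) gives (2.4).

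**Step 3.** We estimate the error. The vector $o_n=(1,e_1+\dots+e_n)$ is orthogonal to $E_n$ and has norm $\sqrt{K+n}$. Also, $\langle u_\sigma,o_n\rangle\ge\sqrt K-\sigma$. Whenever $\|v-P_nv\|\le r_n$, it follows that
$$\|u_\sigma+v\|\ge\frac{\sqrt K-\sigma}{\sqrt{K+n}}-\sigma2^{-n-3}.\tag{3.3}$$

For a deterministic method take $\sigma=0$. Then $\|u_\sigma\|=1$ and the right side is $\sqrt{K/(K+n)}$. For a randomized method, note that $\|u_\sigma\|\le1+\sigma$ and $\sup_n2^{-n}\sqrt{K+n}<\infty$. We can therefore fix $\sigma>0$ so that the right side is at least $(1-\varepsilon)\|u_\sigma\|\sqrt{K/(K+n)}$ for all $n$.

Since $T_q$ is positively homogeneous, we may multiply $u_\sigma$ and all $r_k$ by $\Delta/\|u_\sigma\|$. Apply Lemma 2.4 and let $T=I-JVJ^*$. By Lemma 2.5(i), (iii) and (2.6), this mapping belongs to the class. Now (2.5), (2.6) and (3.3) give (ii). □

The case $q=0$ shows that a mapping which returns a fixed point in one evaluation can still hide the nearest one.

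**Corollary 3.1.** *For nonexpansive retractions $T$ of $H$ with $\operatorname{dist}(u,Fix(T))\le\Delta$, Halpern's iteration (1.3) satisfies $\|z_n-P_{Fix(T)}u\|\le\Delta/\sqrt{n+1}$. Every deterministic method has error at least $\Delta/\sqrt{n+1}$, for all $n$, on some such retraction.*

*Proof.* For $q=0$, both sequences in (3.1) coincide with (1.3). □

**Theorem 3.2.** *Let $\kappa>1/2$, $u\in H$ and $\Delta>0$. Consider the nonexpansive mappings $T:H\to H$ with $\operatorname{dist}(u,Fix(T))\le\Delta$ and*
$$\operatorname{dist}(x,Fix(T))\le\kappa\|x-Tx\|\qquad(x\in H).$$

(i) *The conclusions of Theorem 3.1(ii) hold for this class with $K=2\kappa-1$.*

(ii) *Let $a>1$, $x_1=u$ and $x_{n+1}=\frac a{n+a}u+\frac n{n+a}Tx_n$. For every $T$ in the class,*
$$\limsup_{n\to\infty}\sqrt n\,\|x_n-p\|\le\frac a{\sqrt{2a-1}}\sqrt{2\kappa-1}\,\Delta .$$

*Thus $\sqrt{2\kappa-1}\,\Delta$ is the infimum of the asymptotic constants that a method can guarantee.*

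*Proof.* (i) Repeat Steps 2 and 3 above with $q=1-1/\kappa\in(-1,1)$. Use Lemma 2.5(ii) in place of Lemma 2.5(iii).

(ii) Assume that $u=0$. Wittmann's theorem [5] gives $x_n\to p$.

**Step 1.** We show that $n\|x_{n+1}-x_n\|\to0$. Put
$$s_n=1+\frac an,\qquad X_n=n(n+1)\|x_{n+1}-x_n\|^2,\qquad\psi_n=s_n\|x_{n+1}\|^2-\|p\|^2.$$
Then $\psi_n\to0$. Since $Tx_n=s_nx_{n+1}$, we have $\|s_{n+1}x_{n+2}-s_nx_{n+1}\|\le\|x_{n+1}-x_n\|$. Square this inequality and use the identity
$$\|sx'-tx\|^2=st\|x'-x\|^2+(s-t)(s\|x'\|^2-t\|x\|^2).$$
Multiplication by $n(n+1)$ gives
$$\frac{(n+a)(n+1+a)}{(n+1)(n+2)}X_{n+1}\le X_n+a(\psi_{n+1}-\psi_n).$$
The fraction is at least $1/(1-t_n)$, where $t_n=(a-1)/(n+a)$. Hence $Z_n=X_n-a\psi_n$ satisfies
$$Z_{n+1}\le(1-t_n)Z_n-t_na\psi_{n+1}.$$
Lemma 2.1, applied to $\max\{Z_n,0\}$, now gives $X_n\to0$.

**Step 2.** We estimate the error. Since $x_n-Tx_n=x_n-x_{n+1}-\frac anx_{n+1}$, Step 1 gives $n(x_n-Tx_n)\to-ap$. By (2.3) and the error bound,
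$$\langle-p,Tx_n-p\rangle\le\kappa\|p\|\|x_n-Tx_n\|+\langle p,x_n-Tx_n\rangle=\frac an\big((\kappa-1)\|p\|^2+o(1)\big).$$
Expanding the square of $x_{n+1}-p=\frac n{n+a}(Tx_n-p)-\frac a{n+a}p$, we find
$$\|x_{n+1}-p\|^2\le\Big(\frac n{n+a}\Big)^2\|x_n-p\|^2+\frac{a^2}{n^2}\big((2\kappa-1)\|p\|^2+o(1)\big).$$
Apply Lemma 2.2 with $\delta_n=1/n$, and let $\theta\uparrow2a$ and $L\downarrow a^2(2\kappa-1)\|p\|^2$. The last assertion of the theorem follows on letting $a\downarrow1$. □

We turn to the full scheme (1.2) and to general moduli.

**Theorem 3.3.** *Let $G,S:H\to H$ be nonexpansive with $\Im=Fix(G)\cap Fix(S)\ne\emptyset$. Let $f$ be an $\ell$-contraction, where $0\le\ell<1$, let $\gamma>0$, and let $\bar A$ be strongly positive with coefficient $\bar\gamma$. Generate $\{x_n\}$ by (1.2), with $a>0$ and*
$$\alpha_n=\frac a{n+a},\qquad0<b\le\beta_n\le1,\qquad ab(\bar\gamma-\gamma\ell)>1.$$
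*Let $x^*=P_\Im(I-\bar A+\gamma f)x^*$ and $w=\gamma f(x^*)-\bar Ax^*$, and let $\omega$ be a modulus.*

(i) *If $\operatorname{dist}(x_n,\Im)\le\omega(\|x_n-SGx_n\|)$ for all $n$, then*
$$\|x_n-x^*\|\le L\min\{1,\sqrt{\omega(1/n)}\}.$$

(ii) *If $G,S$ are given by (1.1) and $\operatorname{dist}(x_n,\Im)\le\omega(\|x_n-Gx_n\|+\|x_n-Sx_n\|)$ for all $n$, then*
$$\|x_n-x^*\|\le L\min\{1,\zeta_n\}.$$

*The constant $L$ depends only on $a,b,\gamma,\ell,\bar\gamma,\|\bar A\|$ and upper bounds for $\|x_1-x^*\|$ and $\|w\|$. In (ii) it also depends on $\lambda/d$, $\lambda_1/d_1$ and $\lambda_2/d_2$.*

*Proof.* The point $x^*$ exists and is unique because $\bar A-\gamma f$ is Lipschitz and strongly monotone. Below, $L\ge1$ denotes constants with the stated dependence.

**Step 1.** We show that $\{x_n\}$ is bounded. Fix $\mu<\bar\gamma-\gamma\ell$ and $\theta$ with $1<\theta<ab\mu$. Put
$$\Psi_nx=\alpha_n\gamma f(x)+(I-\alpha_n\bar A)Gx.$$
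We have $\|I-\alpha_n\bar A\|^2\le1-2\alpha_n\bar\gamma+\alpha_n^2\|\bar A\|^2$. Hence there is $n_0\ge\theta$ such that, for $n\ge n_0$, the mapping $\Psi_n$ is $(1-\mu\alpha_n)$-Lipschitz and $\mu\alpha_n\beta_n\ge\theta/n$. Since $\Psi_nx^*=x^*+\alpha_nw$,
$$\|x_{n+1}-x^*\|\le(1-\mu\alpha_n\beta_n)\|x_n-x^*\|+\alpha_n\beta_n\|w\|\qquad(n\ge n_0).$$
The first $n_0$ steps are controlled by the Lipschitz constants of the $\Psi_n$. Thus $\|x_n-x^*\|\le L$, and so $\|\gamma f(x_n)-\bar AGx_n\|\le L$. In particular, $\|y_n-Gx_n\|\le L/n$.

**Step 2.** We bound the residual. Let $v_n=\|Sy_n-x_n\|$. For $n\ge n_0$,
$$\begin{aligned}v_{n+1}&\le\|\Psi_{n+1}x_{n+1}-\Psi_nx_{n+1}\|+\|\Psi_nx_{n+1}-\Psi_nx_n\|+\|Sy_n-x_{n+1}\|\\&\le L/n^2+(1-\mu\alpha_n)\beta_nv_n+(1-\beta_n)v_n\\&\le(1-\theta/n)v_n+L/n^2.\end{aligned}$$
Lemma 2.2 gives $v_n\le L/n$. Therefore $\|x_n-SGx_n\|\le L/n$.

**Step 3.** Put $\delta_n=\omega(1/n)$ in case (i) and $\delta_n=\zeta_n^2$ in case (ii). We show that $h_n=\operatorname{dist}(x_n,\Im)$ is at most $L\delta_n$. In case (i) this follows from Step 2 and (2.1).

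In case (ii), $G$ and $S$ are compositions of averaged mappings and hence are averaged [19]. So there is $\nu>0$ with
$$\|Ux-z\|^2\le\|x-z\|^2-\nu\|x-Ux\|^2\qquad(U\in\{G,S\},\ z\in\Im).$$
Taking $z=P_\Im x_n$, we get
$$\nu\big(\|x_n-Gx_n\|^2+\|Gx_n-SGx_n\|^2\big)\le h_n^2-\|SGx_n-z\|^2\le2h_n\|x_n-SGx_n\|.$$
Also, $\|x_n-Sx_n\|\le2\|x_n-Gx_n\|+\|Gx_n-SGx_n\|$. The error bound now gives $h_n\le\omega(L\sqrt{h_n/n})$. If $\sqrt{h_n}\ge\zeta_n$, then (2.1) and (2.2) yield $h_n\le L\sqrt{h_n}\,\zeta_n$. In either event, $h_n\le L^2\zeta_n^2$.

**Step 4.** We bound the error. We have $\operatorname{dist}(y_n,\Im)\le h_n+L/n\le L\delta_n$, and $w$ is normal to $\Im$ at $x^*$. By (2.3), for $n\ge n_0$,
$$\|y_n-x^*\|^2\le\|\Psi_nx_n-\Psi_nx^*\|^2+2\alpha_n\langle w,y_n-x^*\rangle\le(1-\mu\alpha_n)\|x_n-x^*\|^2+L\delta_n/n.$$
Convexity of the squared norm gives
$$\|x_{n+1}-x^*\|^2\le(1-\theta/n)\|x_n-x^*\|^2+L\delta_n/n.$$
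Since $n\delta_n$ is nondecreasing and at least $1$, Lemma 2.2 and Step 1 finish the proof. □

Fix $u\in H$ and a modulus $\omega$. In each of the following classes, the solution set $Z$ satisfies $\operatorname{dist}(u,Z)\le1$, the error bound holds for all $x\in H$, and the target is $p=P_Zu$.

* **(P1)** $Z=Fix(T)$, where $T$ is nonexpansive and $\operatorname{dist}(x,Z)\le\omega(\|x-Tx\|)$. The oracle returns $Tx$.
* **(P2)** $Z=Fix(G)\cap VI(C,D)$, where $G,S$ are given by (1.1) with $d=d_i=\lambda=\lambda_i=1$, and $\operatorname{dist}(x,Z)\le\omega(\|x-Gx\|+\|x-Sx\|)$. The oracle returns $Gx$ and $Sx$.
* **(P3)** $Z=\operatorname{argmin}\Phi$, where $\Phi$ is convex with a $1$-Lipschitz gradient, and $\operatorname{dist}(x,Z)\le\omega(\|\nabla\Phi(x)\|)$. The oracle returns $\nabla\Phi(x)$.

**Theorem 3.4.** *Define*
$$R_n=\min\{1,\sqrt{\omega(1/n)}\},\qquad R_n=\min\{1,\zeta_n\},\qquad R_n=\min\{1,\sqrt{\omega(1/n^2)}\}$$
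*for (P1), (P2) and (P3), respectively. The following hold in each class.*

(i) *There is a deterministic method, independent of $\omega$, with $\|\hat z_n-p\|\le LR_n$ for all instances and all $n\ge1$. Here $L$ is an absolute constant. For (P1) and (P2), the method is a case of (1.2).*

(ii) *For every method, every $n\ge1$ and every $\varepsilon>0$, there is an instance on which $\|\hat z_n-p\|\ge R_n/600$ with probability at least $1-\varepsilon$.*

*Proof.* Assume that $u=0$. Steps 1 and 2 prove (i), and the remaining steps prove (ii).

**Step 1.** *Upper bounds for (P1) and (P2).* Apply Theorem 3.3 with $x_1=0$, $\bar A=I$, $f=0$, $\gamma=1$, $a=2$ and $\beta_n=3/4$. For (P1), take $G=T$ and $S=I$. For (P2), $n$ calls produce $x_k$ with $k=\lfloor n/2\rfloor+1$. Since $k\zeta_k^2\le n\zeta_n^2$, we have $\zeta_k\le\sqrt2\,\zeta_n$.

**Step 2.** *Upper bound for (P3).* Let $p_j$ minimize $\Phi_j=\Phi+\frac12 4^{-j}\|\cdot\|^2$, and put $s_j=\min\{1,\sqrt{\omega(4^{-j})}\}$. Monotonicity of $\nabla\Phi$ gives $\langle p_j,p_j-p\rangle\le0$. Hence $\|p_j\|\le1$ and $\|p_j-p\|\le1$. Since $\nabla\Phi(p_j)=-4^{-j}p_j$, it also follows from (2.3) that
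$$\|p_j-p\|^2\le\langle-p,p_j-p\rangle\le\operatorname{dist}(p_j,Z)\le\omega(4^{-j}).$$
Thus $\|p_j-p\|\le s_j$.

Let $v_0=0$. Obtain $v_j$ from $v_{j-1}$ by $15\cdot2^j$ accelerated steps on $\Phi_j$. Lemma 2.3 with $L=2$ and strong convexity give
$$\|v_j-p_j\|\le\tfrac15\|v_{j-1}-p_j\|.$$
Since $s_0=1$ and $s_{j-1}\le2s_j$, induction yields $\|v_j-p\|\le2s_j$. If $v_j$ is the last point completed within $n$ calls, then $n<60\cdot2^j$. By (2.1), $\|v_j-p\|\le120R_n$.

**Step 3.** *A construction for (P1) and (P2).* Let $1\le K\le n$, $q=(K-1)/(K+1)$ and $Y=\mathbb R^{2n}$. Put
$$h=\frac{\sqrt K}{2n},\qquad Q=\{(\rho,\xi):\rho\le h,\ \xi_j\ge-h\text{ for all }j\},\qquad Z_0=F\cap Q.$$
For $(\rho,\xi)\in Q$, we have
$$(m,\xi)\in Z_0,\qquad\rho-m\le2h.\tag{3.4}$$

Let $\bar p$ have all coordinates equal to $\sqrt K/(K+2n)$. Then $\bar p\in Z_0$, $\langle\bar p,g_j\rangle=0$ for all $j$, and
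$$u_0-\bar p=\frac{\sqrt K}{K+2n}\sum_jg_j.$$
Hence $\bar p=P_{Z_0}u_0$, and $\|u_0-\bar p\|^2=2n/(K+2n)<1$. The last $n$ coordinates of $\bar p$ have norm at least $\frac13\sqrt{K/n}$.

Let $E_k=\{\xi_j=0\text{ for }j>k\}$, and use (2.8). We have $\|u_\sigma-u_0\|\le\sigma$ and $\|P_{Z_0}u_\sigma-\bar p\|\le\sigma$. For a sufficiently small $\sigma\in(0,h]$, it follows that $\operatorname{dist}(u_\sigma,Z_0)\le1$ and
$$\|v-P_nv\|\le r_n\ \Longrightarrow\ \|u_\sigma+v-P_{Z_0}u_\sigma\|\ge\tfrac13\sqrt{K/n}-3\sigma\ge\tfrac14\sqrt{K/n}.\tag{3.5}$$

**Step 4.** *Lower bound for (P1).* Take $K=n\min\{1,\omega(1/n)/2\}\in[1,n]$ and $U=T_qP_Q$. The mapping $T_q$ does not increase $\rho$ and does not decrease any $\xi_j$. So $T_q(Q)\subset Q$ and $Fix(U)=Z_0$.

Let $t=\|x-Ux\|$ and $z=P_Qx$. Since $T_qz\in Q$, we have $t^2\ge\|x-z\|^2+\|z-T_qz\|^2$. Lemma 2.5(ii), (3.4) and (2.1) give
$$\operatorname{dist}(x,Z_0)\le t+\frac Kn\min\{nt,1\}\le\frac{\omega(t)}8+\frac{\omega(t)}2\le\omega(t).$$

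Under the hypothesis of (2.9), $P_Q$ leaves the coordinates $\xi_j$ with $j>k$ unchanged. It acts on the other coordinates separately. By Lemma 2.5(iv), the mapping $V(v)=(I-U)(u_\sigma+v)$ therefore satisfies (2.4). Lemma 2.4, (2.6) and (3.5) give an instance with error at least $R_n/(4\sqrt2)$.

**Step 5.** *Lower bound for (P2).* Put $s=\min\{1,\zeta_n/4\}$ and $K=ns^2\in[1,n]$. Then $h=s/(2\sqrt n)$. Embed $E$ isometrically in the standard Euclidean space $\mathbb R^2\times Y$ by
$$\iota(\rho,\xi)=(\sqrt{K-1}\,\rho,\rho,\xi).$$
On this larger space define
$$S=P_{\iota(Q)},\qquad G(\tau,c,\xi)=\tfrac12(\tau,c,\xi)+\tfrac12\big(\tau,\Sigma(c,\xi)\big).$$
Both mappings are firmly nonexpansive. They have the form (1.1), with $C$ the whole space, $D=I-S$, $D_1=I-G$ and $D_2=0$. Their common fixed point set is $\iota(Z_0)$.

Let $t=\|x-Gx\|+\|x-Sx\|$ and $z=Sx=\iota(\rho,\xi)$. Since $I-G$ is nonexpansive,
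$$\rho-m\le2\|z-Gz\|\le2t.$$
By (3.4),
$$\operatorname{dist}(x,\iota(Z_0))\le t+2\sqrt K\min\{t,h\}=t+s^2\min\{t/h,1\}.$$
By (2.1) and (2.2), $\omega(h)\ge s\zeta_n/2\ge2s^2$. The last display is therefore at most $\omega(t)$.

Use the subspaces $\{\xi_j=0\text{ for }j>k\}$ of the larger space and the anchor $\iota(u_\sigma)$. The set $\iota(Q)$ is the product of a half-line in $\mathbb R^2$ and $[-h,\infty)^{2n}$. Thus (2.9) gives (2.4) for the mapping associated with $I-S$. Lemma 2.5(iv) for $T_0=\Sigma$ gives it for $I-G$. Estimate (3.5) remains valid, because it uses only the last $n$ coordinates. Lemma 2.4 and (2.6) give an instance with error at least $s/4\ge R_n/16$.

**Step 6.** *Lower bound for (P3).* Put
$$M=2n,\qquad\eta=(24n)^{-2},\qquad\delta=\min\{1,\omega(\eta)/2\},\qquad\tau=\frac\delta{2M},\qquad\Lambda=\sqrt{8M\delta}.$$
Note that $\delta\ge4\eta$. For $\xi\in\mathbb R^M$, let $l_j(\xi)=\delta-j\tau-\Lambda\xi_j$ and
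$$\phi(\xi)=\max\Big\{\sum_jw_jl_j(\xi)-\frac\tau4\|w\|^2:\ w\ge0,\ \sum_jw_j\le1\Big\}.$$
The maximizer $w(\xi)$ is the projection of $2l(\xi)/\tau$ onto the feasible set. Thus $\phi$ is convex and $\nabla\phi=-\Lambda w(\xi)$. This gradient has norm at most $\Lambda$ and Lipschitz constant at most $2\Lambda^2/\tau=32M^2$.

Define $\chi$ by $\chi(0)=0$ and $\chi'(s)=\frac\eta\delta\min\{\max\{s,0\},\delta\}$. On the standard Euclidean space $\mathbb R\times\mathbb R^M$, put
$$B=\{\rho\ge0,\ \Lambda\xi_j\ge-\tau\text{ for all }j\},\qquad\Phi(\rho,\xi)=\chi(\phi(\xi)-\rho)+\tfrac14\operatorname{dist}((\rho,\xi),B)^2.$$
This function is convex, and its set of minimizers is $Z_1=B\cap\{\rho\ge\phi(\xi)\}$. The Lipschitz constant of its gradient is at most
$$32M^2\eta+\frac\eta\delta(1+\Lambda^2)+\frac12\le144n^2\eta+\frac14+\frac12=1.$$

To check the error bound, let $x=(\rho,\xi)$ and $t=\|\nabla\Phi(x)\|$. The gradients of both summands of $\Phi$ have nonpositive coordinates. Hence
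$$\operatorname{dist}(x,B)\le2t,\qquad\chi'(\phi(\xi)-\rho)\le\min\{t,\eta\}.$$
Projection onto $B$ does not decrease any coordinate, so it does not increase $\phi(\xi)-\rho$. On $B$ this difference is at most $\delta$. Raising the first coordinate of $P_Bx$ by $\frac\delta\eta\chi'(\phi(\xi)-\rho)$ therefore gives a point of $Z_1$. Consequently,
$$\operatorname{dist}(x,Z_1)\le2t+\delta\min\{t/\eta,1\}\le\omega(t).$$

Take $\bar u=(-\frac12,0)$ and write $(\rho^*,\xi^*)=P_{Z_1}\bar u$. The point with $\rho=0$ and all $\xi_j=\delta/\Lambda$ lies in $Z_1$. Its squared distance from $\bar u$ is $\frac14+\frac\delta8\le1$, so $\rho^*\le\delta/8$. Since
$$l_j(\xi^*)-\tau/4\le\phi(\xi^*)\le\rho^*,$$
we obtain $\Lambda\xi_j^*\ge\delta/4$ for every $j$. The last $n$ coordinates of $\xi^*$ thus have norm at least $\sqrt\delta/16$.

Suppose now that $|\Lambda\xi_j|\le\tau/4$ for all $j>k$. Then $l_j\le l_{k+1}-\tau/2$ for $j>k+1$. If $w_j(\xi)>0$ for such an index, moving weight from $j$ to $k+1$ would increase the objective at the rate
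$$l_{k+1}-l_j-\frac\tau2(w_{k+1}-w_j)>0.$$
Hence $w_j(\xi)=0$ for $j>k+1$, and $\phi(\xi)$ and $w(\xi)$ are determined by $\xi_1,\dots,\xi_{k+1}$. The constraints of $B$ with $j>k$ are inactive.

It follows that $V(v)=\nabla\Phi(\bar u+v)$ satisfies (2.4) for the coordinate subspaces $\{\xi_j=0\text{ for }j>k\}$ and any constant $r_k=r\in(0,\tau/(4\Lambda)]$. Apply Lemma 2.4 with $r$ small. The function $\Phi\circ\pi$ has gradient $JVJ^*$ and is an instance of (P3). By (2.6), the error on it is at least $\sqrt\delta/17$. Finally, (2.1) gives $\delta\ge R_n^2/1152$, so this error is at least $R_n/600$. □

**Corollary 3.2.** *Let $\kappa\ge8$ and $0<s\le1$. As $n\to\infty$, the optimal worst-case errors have the following orders. The implied constants are absolute in the first row and depend on $\kappa$ and $s$ in the second.*

| $\omega(t)$ | (P1) | (P2) | (P3) |
|---|---|---|---|
| $\kappa t$ | $\sqrt{\kappa/n}$ | $\kappa/\sqrt n$ | $\sqrt\kappa/n$ |
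| $\kappa(t^s+t)$ | $n^{-s/2}$ | $n^{-s/(4-2s)}$ | $n^{-s}$ |

*Proof.* Substitute these moduli into (2.2) and Theorem 3.4. □

## 4 Example and Numerical Results

**Example 4.1.** Let $0\le q<1$ and $Y=\ell_2$, and take $T=T_q$ and $u=(K^{-1/2},0)$. Then $p=0$ and $\|u-p\|=1$. The operator $D=(I-T_q)/2$ is $1$-inverse strongly monotone and $VI(E,D)=F$, so this is also a variational inequality problem.

Along the Picard sequence, $\xi$ is nonnegative and finitely supported, and $m=0$. Each step multiplies $\rho$ by $q$. It also preserves the norm, because $\Sigma$ only permutes coordinates here. Therefore
$$\operatorname{dist}(T^nu,F)=q^n,\qquad\|T^nu-p\|=1.$$
For the method (3.1), induction gives
$$z_k=\frac1{W_k\sqrt K}\big(1,(1+q)(e_1+\dots+e_k)\big),\qquad\hat z_n=\frac{\sqrt K}{K+n}(1,e_1+\dots+e_n).$$
Hence $\|\hat z_n-p\|=\sqrt{K/(K+n)}$. The following values are obtained from these formulas.

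| $n$ | $\operatorname{dist}(T^nu,F)$, $q=0$ | $\Vert\hat z_n-p\Vert$, $q=0$ | $\operatorname{dist}(T^nu,F)$, $q=0.9$ | $\Vert\hat z_n-p\Vert$, $q=0.9$ |
|---|---|---|---|---|
| 1 | 0 | 0.7071 | $9.0\times10^{-1}$ | 0.9747 |
| 10 | 0 | 0.3015 | $3.5\times10^{-1}$ | 0.8094 |
| 100 | 0 | 0.0995 | $2.7\times10^{-5}$ | 0.3996 |
| 1000 | 0 | 0.0316 | $1.7\times10^{-46}$ | 0.1365 |

Table 1: Distance of the Picard iterates to the solution set, and error of the optimal method.

The Picard iterates approach the solution set geometrically but never come closer to $p$. The estimates $\hat z_n$ approach $p$ only at the order $n^{-1/2}$. By Theorem 3.1, no method can guarantee smaller values on this class.
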